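# Absorbing combination rules for belief functions need doubly exponential memory to approximate common specializations

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how much a commutative combination rule must remember if it has Cattaneo's absorption property and its result is to be close to a common specialization of the inputs. Let the frame have $N\ge5$ elements, and let $W_N=\binom{N}{\lfloor N/2\rfloor}$. Suppose that the rule is quasi-associative, with a state of $D$ real numbers depending continuously on the inputs. Then there are two nonconflicting inputs whose combination has total variation distance at least $1-64\log_2(2D)/W_N$ from every common specialization. The order $\log_2 D/W_N$ of the remaining overlap is optimal for $8^N\le D\le 2^{W_N}$. No approximation method can improve the worst-case overlap guarantee of Cattaneo's algorithm for the $\wedge Q$-rule by more than a factor $O(N^2)$. The paper also determines exactly the least dimension for which such a rule can always attain the largest possible overlap.

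*Key words:* Dempster-Shafer theory, cautious combination, specialization, absorption, quasi-associativity, lower bound, Dedekind numbers

## 1. Introduction

When nothing is known about the dependence between several sources, the belief functions that can describe their pooled information are the common specializations of the inputs. The rules of Cattaneo [2] and of Destercke et al. [5] select one of them by solving an optimization problem involving all the sources. Cattaneo [3] later proposed two lighter families of rules, the $\curlywedge Pl$-rules and the $\wedge Q$-rules. These keep a single set function, update it by an associative operation, and convert it into a belief function at the end. They are commutative, and they are *absorbing*: a source has no effect when one of its specializations is also among the inputs. The final conversion is left largely free, and [3] closes by asking for better ways of performing it.

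According to [3, Subsection 4.3], the result of a combination should be a common specialization, at least approximately. The present paper determines how well this aim can be met. The answer depends on the size of the state that the rule carries from one source to the next. On a frame with $N\ge5$ elements, consider any commutative, absorbing rule whose state consists of $D$ real numbers depending continuously on the inputs. We find two inputs for which the result shares only a fraction

$$O\!\left(\frac{\sqrt N\,\log (2D)}{2^N}\right)$$

of its mass with any common specialization. These inputs have no conflict under any dependence structure, so normalization plays no part. To guarantee any fixed positive fraction, the state must therefore have doubly exponential dimension. The rules of [3] have $D\le2^N$.

It is classical that pointwise comparison of plausibility or commonality functions is weaker than specialization [6]. Other cautious rules with compact states have been built on weight functions [4] and on distance minimization [11]. Quasi-associativity goes back to Yager [19], and is treated in [3, 11] as a property that a rule either has or lacks. We know of no earlier lower bound on the size of the state beyond what is needed to encode one input. The bound proved here allows any way of summarizing the sources and any associative operation on the summaries, subject only to continuity. It also has a version for bits that needs no continuity.

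Section 2 fixes the notation and presents two combinatorial results, one behind the lower bound and one behind a matching construction. Section 3 defines the dimension of a rule and its fidelity, which is its worst-case overlap with the common specializations. Section 4 contains the lower bound and determines, up to absolute constants, the best fidelity of commutative, absorbing rules in every dimension $D\ge8^N$. It also shows that the simple algorithm given in [3] for the $\wedge Q$-rule is within a factor $64N(N+1)$ of the best fidelity available in its dimension. Section 5 finds the exact dimension needed for fidelity one: on six elements it is already $7\,783\,196$. All theorems are proved in Appendix A.

## 2. Definitions and two combinatorial results

Throughout, $S$ is a set with $N\ge2$ elements, and $\log$ and $\ln$ are the binary and natural logarithms. We write $W_N=\binom N{\lfloor N/2\rfloor}$. By Sperner's theorem (see [13]), this is the largest size of an antichain in $2^S$. It is of order $2^N/\sqrt N$, and we shall use the standard estimates

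$$\frac{2^N}{2\sqrt N}\le W_N\le2^{N-1}\qquad\text{and}\qquad W_{N+1}\le 2W_N.$$

A *basic belief assignment (bba)* is a probability mass function $m$ on $2^S$. Its *focal sets* are those of positive mass, its *conflict* is $m(\varnothing)$, and it is *normal* when the conflict is zero. The *vacuous* bba puts all its mass on $S$. The *normalized version* of $m$ is its conditional distribution on the nonempty sets; by convention it is vacuous when $m(\varnothing)=1$.

For a real function $h$ on $2^S$ and a family $\mathcal U\subseteq 2^S$, write $h[\mathcal U]=\sum_{A\in\mathcal U}h(A)$. The plausibility and commonality functions of $m$ are

$$Pl(A)=m[\{B:B\cap A\ne\varnothing\}]\qquad\text{and}\qquad Q(A)=m[\{B:A\subseteq B\}].$$

Subscripts indicate the bba concerned. Whenever an optimizer is selected from a compact set, ties are broken lexicographically.

### 2.1. Specializations and overlap

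A bba $s$ is a *specialization* of $m$, written $s\sqsubseteq m$, if it can be obtained from $m$ by moving mass from sets to their subsets. An *up-set* is a family of nonempty subsets of $S$ that is closed under taking supersets. The finite case of Strassen's theorem [17, Theorem 11] gives

$$s\sqsubseteq m\quad\Longleftrightarrow\quad s[\mathcal U]\le m[\mathcal U]\ \text{ for every up-set }\mathcal U.\tag{1}$$

Let $m_1,\dots,m_n$ be normal bba's. As in [3], their *minimal conflict* $c_{\min}$ is the least conflict of a common specialization. Define the *overlap* of a normal bba $t$ with their common specializations by

$$\omega(t;m_1,\dots,m_n)=\max_{s\,\sqsubseteq\, m_1,\dots,m_n}\ \sum_{A\subseteq S}\min\{t(A),s(A)\}.$$

Thus $1-\omega$ is the total variation distance from $t$ to the set of common specializations. Since $t$ is normal, $\omega\le1-c_{\min}$. Splitting the sum according to membership in an up-set $\mathcal U$ shows that, for each $i$,

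$$\omega(t;m_1,\dots,m_n)\le1-t[\mathcal U]+m_i[\mathcal U].\tag{2}$$

In the other direction, if $t$ is the normalized version of a common specialization $s$, then

$$\omega(t;m_1,\dots,m_n)\ge1-s(\varnothing).\tag{3}$$

Hence $1-c_{\min}$ is exactly the largest possible overlap.

This value can be attained knowing only $\mu=\min_iPl_i$. Choose $p:S\to[0,1]$ maximizing $\sum_xp(x)$ subject to $\sum_{x\in A}p(x)\le\mu(A)$ for all $A$. Let $s$ put mass $p(x)$ on each $\{x\}$ and the rest on $\varnothing$. For an up-set $\mathcal U$ and $A=\{x:\{x\}\in\mathcal U\}$, we have $s[\mathcal U]\le Pl_i(A)\le m_i[\mathcal U]$, so $s$ is a common specialization. Its conflict is minimal, because any common specialization yields a feasible $p$ when its nonconflicting mass is moved to singletons. We denote the normalized version of $s$ by $\beta(\mu)$.

### 2.2. Relations between ternary words

The lower bound rests on the following statement.

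**Theorem 1.** *Let $d,K$ be positive integers, and let $R$ be a binary relation on $\{1,2,3\}^d$. Suppose that $(x,x)\in R$ for every $x$, and that $x$ and $y$ agree in at least $K$ positions whenever $(x,y)\in R$. Then there are $b\ge2^{K/2-1}$ pairs $(x^1,y^1),\dots,(x^b,y^b)$ such that*

$$(x^i,y^j)\in R\quad\Longleftrightarrow\quad i=j.$$

In other words, the matrix of $R$ contains a large identity submatrix, however its unspecified entries are filled in. When $R$ is an equivalence relation, an exponential bound follows from known bounds on families of words with many pairwise agreements [1]. Lower bounds on the ranks of related matrices appear in [8], but a large rank does not in general provide a large identity submatrix.

The proof repeatedly exchanges the second components of two independent random pairs. Each exchange squares the odds of agreement in a position, much as in Peres's iteration of von Neumann's procedure [15].

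### 2.3. Small collections of up-sets

Criterion (1) involves doubly exponentially many inequalities. The next theorem bounds the loss when only $D$ suitably chosen ones are checked.

**Theorem 2.** *Let $N\ge5$ and $D\ge8^N$, and put $\alpha=4+432\,W_N/\log D$. There is a collection $\mathfrak D$ of at most $D$ up-sets, including $\{B:A\subseteq B\}$ for every nonempty $A$, with the following property. If two bba's satisfy $s[\mathcal V]\le m[\mathcal V]$ for all $\mathcal V\in\mathfrak D$, then*

$$s[\mathcal U]\le\alpha\,m[\mathcal U]\quad\text{for every up-set }\mathcal U.$$

It is known that an up-set can be described with $O(W_N)$ bits [10, 12], and entropy proofs of this fact are available [16]. Theorem 2 requires a description that can be cut into short pieces, each decodable without the others. The construction uses Lubell's random chain [13] and the classification of sets by their sums modulo $N$, familiar from [9].

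## 3. On the memory of a combination rule

A *rule* on $S$ assigns a normal bba $\langle m_1,\dots,m_n\rangle$ to each finite nonempty list of normal bba's, with $\langle m\rangle=m$. It is *commutative* if the order of the list is irrelevant. Following [3, Subsection 4.2], it is *absorbing* if, for all $n\ge2$,

$$m_1\sqsubseteq m_n\quad\Longrightarrow\quad\langle m_1,\dots,m_n\rangle=\langle m_1,\dots,m_{n-1}\rangle.$$

The frame is fixed, and no relation between the rules on different frames is assumed.

### 3.1. Dimension and fidelity

A *quasi-associative representation* of a rule [3, Subsection 4.4] consists of a set $\mathcal F$ of states, an associative operation $\star$ on $\mathcal F$, and maps $f,g$ such that, for all lists,

$$\langle m_1,\dots,m_n\rangle=g\bigl(f(m_1)\star\cdots\star f(m_n)\bigr).\tag{4}$$

Every rule has such a representation, with lists as states and concatenation as the operation. What matters is therefore the size of $\mathcal F$, which we measure in two ways. Let $D$ be a positive integer.

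- The rule has *dimension at most $D$* if it has a representation with $\mathcal F\subseteq\mathbb R^D$ in which $f$ and $\star$ are continuous. The map $g$ is arbitrary, so the rule itself may be discontinuous.
- Call a bba *coarse* if its masses are fractions with a common denominator at most $2^N$. The rule *uses at most $D$ bits* if it has a representation in which the lists of coarse normal bba's produce at most $2^D$ states. No continuity is required here.

Every $\curlywedge Pl$-rule and every $\wedge Q$-rule is commutative and absorbing [3, Theorems 7 and 8]. Each has dimension at most $2^N$, since its state is a set function updated by sums and minima.

The *fidelity* of a rule is the largest $\delta\in[0,1]$ such that, for all lists,

$$\omega\bigl(\langle m_1,\dots,m_n\rangle;m_1,\dots,m_n\bigr)\ge\delta\,(1-c_{\min}).$$

Fidelity one means that the result is always as close to a common specialization as a normal bba can be. The following example shows that this is inexpensive if absorption is weakened to idempotency.

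**Example 1.** *Keep the pair $(\min_iPl_i,\max_iPl_i)$ as the state. If its two components coincide, all inputs are equal, and the rule returns that input. Otherwise it returns $\beta(\min_iPl_i)$. This rule is commutative and idempotent, and it even ignores repeated sources. It has fidelity one and dimension at most $2^{N+1}$.*

### 3.2. Redundant sources

Fix a commutative, absorbing rule. Write $t\preceq m$ if $m$ is always ignored in the presence of $t$; that is, if

$$\langle t,m,\Lambda\rangle=\langle t,\Lambda\rangle$$

for every list $\Lambda$ of normal bba's, including the empty list. Absorption and commutativity show that $t\sqsubseteq m$ implies $t\preceq m$. In turn, $t\preceq m$ implies $\langle t,m\rangle=t$. A small state restricts the configurations that can occur in this relation.

**Theorem 3.** *Consider a commutative, absorbing rule, and normal bba's $t_1,\dots,t_r,m_1,\dots,m_r$ such that*

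$$t_j\preceq m_i\quad\Longleftrightarrow\quad i\ne j.\tag{5}$$

*If the rule has dimension at most $D$, then $r\le D$. The same holds if the rule uses at most $D$ bits and $m_1,\dots,m_r$ are coarse.*

Configuration (5) is the standard example from the dimension theory of ordered sets [7]. Since $\star$ need not be a coordinatewise minimum, the proof uses discounting and the Borsuk-Ulam theorem in place of the usual comparison of coordinates.

## 4. The trade-off between dimension and fidelity

### 4.1. A failure on two sources

The restriction on memory concerns lists of arbitrary length, but its effect is already visible on a list of length two.

**Theorem 4.** *Let $N\ge5$, and consider a commutative, absorbing rule that has dimension at most $D$ or uses at most $D$ bits. Put $k=\lfloor2\log D\rfloor+2$. There are normal bba's $t,m$, all of whose focal sets contain one common element, such that $t\preceq m$ and*

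$$\omega\bigl(\langle t,m\rangle;t,m\bigr)\le\frac{2k}{W_{N-4}+k}\le\frac{64\log(2D)}{W_N}.\tag{6}$$

*In particular, these quantities bound the fidelity of the rule.*

Because of the common element, no joint distribution of the two sources has any conflict. Dempster's rule, for instance, returns an exact common specialization of them. The absorbing rule instead discards $m$ and returns $t$, although $t$ is almost disjoint from every specialization of $m$ when $\log (2D)$ is small compared with $W_N$.

**Example 2.** *Let $N=20$, so that $W_{N-4}=12\,870$. For $D=2^{20}$ we have $k=42$. Hence every $\curlywedge Pl$-rule and every $\wedge Q$-rule, whatever its approximation method, has two nonconflicting inputs with overlap at most $84/12\,912<0.007$. More than $99\%$ of the mass of the result would have to be moved to obtain a common specialization. Fidelity $\frac12$ on this frame requires $k\ge4290$, and therefore $D\ge2^{2144}$.*

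The same bound applies to comparisons by measures of information content. Let $h_1,\dots,h_D$ be arbitrary real functions on the normal bba's, each nondecreasing with respect to $\sqsubseteq$. Redefine $t\preceq m$ to mean $h_l(t)\le h_l(m)$ for all $l$. In a configuration (5), one function cannot witness the failures at two indices $i\ne j$, since that would give

$$h_l(t_i)>h_l(m_i)\ge h_l(t_j)>h_l(m_j)\ge h_l(t_i).$$

So again $r\le D$. The construction for Theorem 4 uses only this bound and the fact that $\preceq$ contains $\sqsubseteq$. It therefore yields $t,m$ that pass all $D$ comparisons, while $\omega(t;t,m)$ satisfies the bounds in (6).

### 4.2. Rules attaining the bound

A rule can store $\min_im_i[\mathcal V]$ for the up-sets $\mathcal V$ of Theorem 2. This matches Theorem 4 up to a constant factor. Let $\delta_N(D)$ be the supremum of the fidelities of the commutative, absorbing rules on $S$ with dimension at most $D$.

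**Theorem 5.** *For all $N\ge5$ and $D\ge8^N$,*

$$\frac1{436}\min\left\{1,\frac{\log D}{W_N}\right\}\le\delta_N(D)\le69\min\left\{1,\frac{\log D}{W_N}\right\}.$$

The constants have not been optimized. The rules constructed for this theorem show that Theorem 4 is sharp under its hypotheses. We do not claim that they have the further properties considered in [3], such as equivariance with respect to vacuous extensions.

### 4.3. The $\wedge Q$-rule

The approximation method (7) of [3] starts from $\nu=\min_iQ_i$. Proceeding from larger to smaller nonempty sets, it computes

$$h(A)=\max\Bigl\{0,\ \nu(A)-\sum_{B\supsetneq A}h(B)\Bigr\}.\tag{7}$$

It then rescales $h$ to total mass one, or returns the vacuous bba if $h$ vanishes. Although the fidelity of this method is exponentially small, it is close to the best possible in its dimension.

**Theorem 6.** *The $\wedge Q$-rule with the method (7) has fidelity at least $1/(NW_N)$. For $N\ge5$, no commutative, absorbing rule of dimension at most $2^N$ has a fidelity more than $64N(N+1)$ times as large as that of this rule.*

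## 5. Rules with fidelity one

For fidelity one, the required dimension can be found exactly. A *complex* is a nonempty family of nonempty subsets of $S$ that is closed under taking nonempty subsets. It is *proper* if it does not contain $S$. It is *connected* if the graph joining its comparable members is connected. Let $\kappa_N$ be the number of connected proper complexes.

**Theorem 7.** *For $N\ge2$, a commutative, absorbing rule with fidelity one and dimension at most $D$ exists if and only if $D\ge\kappa_N$.*

Connectedness singles out the irredundant inequalities in (1) for normal bba's, as it does in general for the feasibility of network flows [18]. Theorem 7 shows that no continuous encoding can save even one of the corresponding coordinates.

**Example 3.** *For $j=1,\dots,6$, the numbers $a_j$ of complexes with union $\{1,\dots,j\}$ are obtained from the Dedekind numbers by binomial inversion. They are $1,2,9,114,6894,7\,785\,062$. The numbers $c_j$ of connected ones satisfy $a_j=\sum_{i=1}^j\binom{j-1}{i-1}c_ia_{j-i}$, with $a_0=1$, and are thus $1,1,5,84,6348,7\,743\,728$. Since $\kappa_N=\sum_{j=1}^N\binom Njc_j-1$, we obtain the following comparison with the size of one set function.*

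| $N$ | 3 | 4 | 5 | 6 |
|---|---|---|---|---|
| $2^N$ | 8 | 16 | 32 | 64 |
| $\kappa_N$ | 10 | 113 | 6832 | 7 783 196 |

For $N\ge6$, the nonempty sets of size less than $\lfloor N/2\rfloor$, together with any family of sets of size $\lfloor N/2\rfloor$, form a connected proper complex. So $\kappa_N\ge2^{W_N}$. Kleitman [12] proved that the number of antichains in $2^S$ is $2^{(1+o(1))W_N}$, and it follows that $\log\kappa_N=(1+o(1))W_N$.

## 6. Conclusion

A commutative rule cannot combine absorption, a state of moderate size, and a useful worst-case guarantee of closeness to the common specializations. For $N\ge5$ and $D\ge8^N$, the best fidelity has order $\min\{1,\log D/W_N\}$. At the dimension used in [3], the algorithm already given there is optimal within a factor $O(N^2)$. Example 1 shows that absorption is responsible for the cost, since idempotency alone imposes no comparable one.

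These are worst-case results, and they measure closeness in total variation. They leave room for better approximation methods on restricted classes of inputs, or under criteria involving only plausibilities or commonalities. It remains to close the polynomial gap at $D=2^N$, and to decide whether the trade-off of Theorem 5 can be attained by rules that are equivariant with respect to vacuous extensions.

## A. Proofs of theorems

**Proof of Theorem 1.** Put $X=\{1,2,3\}^d$, and let $b\ge1$ be the largest number of pairs with the stated property. For a distribution $\pi$ on $X\times X$, draw $(x,y)$ and $(x',y')$ independently from $\pi$, and let $\pi^\times$ be the distribution of $(x,y')$. We first show that

$$\pi^\times(R)\ge\frac{\pi(R)^2}{2b}.\tag{8}$$

Form a graph with vertex set $R$, joining distinct vertices $(x,y)$ and $(x',y')$ when $(x,y')\in R$ or $(x',y)\in R$. Its independence number is $b$. By the theorem of Motzkin and Straus [14], two independent draws from any distribution on the vertices of a graph with independence number $b$ are equal or adjacent with probability at least $1/b$. Apply this to $\pi$ conditioned on $R$, the case $\pi(R)=0$ being trivial. It follows that, with probability at least $\pi(R)^2/b$, one of $(x,y')$ and $(x',y)$ lies in $R$. Both have distribution $\pi^\times$, which proves (8).

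A *pattern* $\tau$ assigns to each of the $d$ positions one of two kinds of label. A *fixed* position receives a pair $(u,v)$ of distinct letters. A *free* position receives an ordering $(a,u,v)$ of the three letters. For $\lambda>0$, let $\pi_{\tau,\lambda}$ be the distribution under which the pairs $(x_j,y_j)$ are independent, and

- at a fixed position, $(x_j,y_j)=(u,v)$;
- at a free position, $(x_j,y_j)$ equals $(a,a)$ with probability $\lambda/(1+\lambda)$, and $(u,v)$ otherwise.

Define $p(\lambda)=\max_\tau\pi_{\tau,\lambda}(R)$.

Under $\pi_{\tau,\lambda}^\times$ the positions are still independent, and the fixed positions are unchanged. At a free position, the outcomes

$$(a,a),\quad(u,v),\quad(a,v),\quad(u,a)$$

have probabilities proportional to $\lambda^2,1,\lambda,\lambda$. The last two outcomes consist of distinct letters. So this position is a mixture of a free position with parameter $\lambda^2$ and two fixed positions. Consequently $\pi_{\tau,\lambda}^\times$ is a mixture of distributions $\pi_{\tau',\lambda^2}$, and (8) gives

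$$\frac{p(\lambda^2)}{2b}\ge\left(\frac{p(\lambda)}{2b}\right)^2.\tag{9}$$

To start the iteration, let $\pi$ be uniform on the diagonal of $X\times X$. Then $\pi(R)=1$, and $\pi^\times$ is uniform on $X\times X$. This uniform distribution is the average of $\pi_{\tau,1/2}$ over the patterns with all positions free: in each position, a given pair of equal letters gets probability $\frac13\cdot\frac13$, and a given pair of distinct letters gets probability $\frac16\cdot\frac23$. Thus (8) yields $p(1/2)\ge1/(2b)$.

On the other hand, a pair in $R$ has at least $K$ agreements, so a union bound gives $p(\lambda)\le2^d\lambda^K$. Applying (9) $j$ times, we obtain

$$(2b)^{-2\cdot2^j}\le\frac{p(2^{-2^j})}{2b}\le2^d\,2^{-K2^j}.$$

Taking $2^j$-th roots and letting $j\to\infty$ gives $(2b)^2\ge2^K$. □

**Proof of Theorem 2.** We begin with an estimate for a single up-set $\mathcal U$. Let $\mathcal A$ be the antichain of its minimal members. For $B\subsetneq S$, put

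$$X(B)=\{x\in S\setminus B:B\cup\{x\}\in\mathcal A\}.$$

We claim that

$$\sum_{B\subsetneq S}\ln\binom N{|X(B)|}\le2NW_N.\tag{10}$$

Let $\varnothing=B_0\subset B_1\subset\cdots\subset B_N=S$ be a uniformly random maximal chain. For $i<N$, put $\rho_i=|X(B_i)|/N$ and $\sigma_i=\rho_0+\cdots+\rho_i$. The sets $X(B_i)$ are pairwise disjoint, because $\mathcal A$ is an antichain. Hence $\sigma_i\le1$.

If $B_i\notin\mathcal U$, then the $N\sigma_i$ elements of $X(B_0)\cup\cdots\cup X(B_i)$ lie outside $B_i$, and adding any of them to $B_i$ gives a member of $\mathcal U$. In that case, conditionally on $B_0,\dots,B_i$, the chain enters $\mathcal U$ at the next step with probability at least $\sigma_i$. Since it enters $\mathcal U$ at most once,

$$\mathbb E\sum_{i<N:\,B_i\notin\mathcal U}\sigma_i\le1.$$

If $\rho_i>0$, then $B_i\notin\mathcal U$ by the minimality of the members of $\mathcal A$. In this case the inequality $\ln(ew)\le w$, with $w=\sigma_i/\rho_i$, gives

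$$\rho_i\ln\frac e{\rho_i}\le\rho_i\ln\frac1{\sigma_i}+\sigma_i.$$

The sum of the first terms on the right is at most $\int_0^1\ln(1/w)\,dw=1$. Therefore $\mathbb E\sum_i\rho_i\ln(e/\rho_i)\le2$, where terms with $\rho_i=0$ are zero. Each $B$ lies on the chain with probability at least $1/W_N$, and $\ln\binom N{\rho N}\le N\rho\ln(e/\rho)$. This proves (10).

We next construct $\mathfrak D$, independently of $\mathcal U$. Identify $S$ with the integers modulo $N$. The *star* of $B\subsetneq S$ is the family $\{B\cup\{x\}:x\notin B\}$. For each residue $c$, arrange the following *blocks* in a list, in any fixed order:

- the stars of all $B\subsetneq S$ with $\sum_{x\in B}x\equiv c$;
- the one-member families $\{A\}$ with $0<|A|<N/4$.

Each block has at most $N$ members. Each nonempty $A$ occurs in at least $N/4$ different lists. This is immediate if $|A|<N/4$, and otherwise it holds because the sets $A\setminus\{x\}$, for $x\in A$, have distinct sums. By Hoeffding's inequality, at most $2^Ne^{-N/8}$ sets have size less than $N/4$. So the total length of the $N$ lists is at most

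$$2^N(1+Ne^{-N/8})\le2^N(1+8/e)\le2^{N+2}.$$

A *record* consists of a nonempty run of consecutive blocks in one list, together with a possibly empty subfamily of each of these blocks. A subfamily with $a$ members has *cost* $\ln\bigl(2(N+1)\binom Na\bigr)$, and the cost of a record is the sum of the costs of its subfamilies. A record *generates* the up-set of all supersets of its selected sets. Put $\Gamma=\ln(D/2^{N+2})$, and let $\mathfrak D$ consist of the up-sets generated by records of cost at most $\Gamma$.

For one block, the sum of $e^{-\text{cost}}$ over all subfamilies is at most $\frac12$. Over all records with a given starting place, the sum is thus at most $\sum_{\ell\ge1}2^{-\ell}=1$. At most $e^\Gamma$ of these records have cost at most $\Gamma$, and so $|\mathfrak D|\le2^{N+2}e^\Gamma=D$.

The assumptions $N\ge5$ and $D\ge8^N$ imply

$$e^\Gamma\ge2^{2N-2}\ge2(N+1)W_N\qquad\text{and}\qquad\Gamma\ge\tfrac12\ln D\ge\tfrac13\log D.$$

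In particular, every record with a single block has cost at most $\Gamma$. Hence $\mathfrak D$ includes $\{B:A\subseteq B\}$ for every nonempty $A$.

Now return to $\mathcal U$, and select from every block its intersection with $\mathcal A$. By (10), the total cost over all lists is at most

$$2NW_N+2^{N+2}\ln\bigl(2N(N+1)\bigr)\le18NW_N.$$

Here we used $2^N\le2\sqrt N\,W_N$ and $\ln(2N(N+1))\le2\sqrt N$ for $N\ge5$.

Cut each list, from left to right, into runs that are as long as possible subject to having cost at most $\Gamma$. Two successive runs together cost more than $\Gamma$, so a list of total cost $T$ gives at most $2T/\Gamma+1$ runs. Altogether the runs generate up-sets $\mathcal V_1,\dots,\mathcal V_q\in\mathfrak D$, counted with repetition, where

$$q\le\frac{36NW_N}{\Gamma}+N\le\frac N4\,\alpha.$$

All these up-sets are contained in $\mathcal U$. Every member of $\mathcal A$, and hence every member of $\mathcal U$, belongs to at least $N/4$ of them. Consequently

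$$\frac N4\,s[\mathcal U]\le\sum_{l=1}^qs[\mathcal V_l]\le\sum_{l=1}^qm[\mathcal V_l]\le q\,m[\mathcal U]\le\frac N4\,\alpha\,m[\mathcal U].\qquad\square$$

**Proof of Theorem 3.** The relation $\preceq$ is transitive. Indeed, if $t\preceq m\preceq m'$, then commutativity gives

$$\langle t,m',\Lambda\rangle=\langle t,m,m',\Lambda\rangle=\langle t,m,\Lambda\rangle=\langle t,\Lambda\rangle.$$

Let $m_0$ be the vacuous bba. For $u\in[0,1]^r$, let $M(u)$ be the list of the $r$ discounted bba's $u_jm_j+(1-u_j)m_0$, and let $\Phi(u)\in\mathcal F$ be its state in (4). We claim that

$$u_i=1\ \text{ and }\ u'_i=0\quad\Longrightarrow\quad\Phi(u)\ne\Phi(u').\tag{11}$$

Every entry $m$ of $M(u')$ satisfies $t_i\preceq m$. For the $i$-th entry this holds because it is vacuous. For the $j$-th entry, with $j\ne i$, it holds because $t_i\preceq m_j\sqsubseteq m$. If $\Phi(u)=\Phi(u')$, it follows that, for every list $\Lambda$,

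$$\langle M(u),t_i,\Lambda\rangle=\langle M(u'),t_i,\Lambda\rangle=\langle t_i,\Lambda\rangle.$$

But $m_i$ is an entry of $M(u)$, so a second copy of it is absorbed. Applying the last identity to the lists $(m_i,\Lambda)$ and $\Lambda$, we get

$$\langle t_i,m_i,\Lambda\rangle=\langle M(u),t_i,m_i,\Lambda\rangle=\langle M(u),t_i,\Lambda\rangle=\langle t_i,\Lambda\rangle.$$

Thus $t_i\preceq m_i$, contrary to (5). This proves (11).

Suppose that the rule has dimension at most $D<r$, and use a representation witnessing this. Then $\Phi$ maps the boundary of $[0,1]^r$ continuously into $\mathbb R^{r-1}$. The Borsuk-Ulam theorem states that every continuous map from the $(r-1)$-sphere to $\mathbb R^{r-1}$ identifies two antipodal points. By radial projection from the center of the cube, there is a boundary point $u$ with $\Phi(u)=\Phi(\mathbf 1-u)$. Some coordinate of $u$ is $0$ or $1$, contradicting (11).

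For the statement on bits, note that the $2^r$ vertices of the cube give lists of coarse bba's. By (11), their states are pairwise distinct. □

**Proof of Theorem 4.** Put $d=W_{N-4}$ and $L=d+k$. The second inequality in (6) follows from $k\le2\log(2D)$ and $d\ge W_N/16$. If $k\ge d$, the first bound is at least one, and two vacuous bba's suffice. So assume $k<d$, which implies $L\le2^N$.

Write $S$ as a disjoint union $\{z\}\cup E\cup Y$, where $E=\{1,2,3\}$ and $|Y|=N-4$. Let $C_1,\dots,C_d$ be the subsets of $Y$ of size $\lfloor|Y|/2\rfloor$. For $x,y\in E^d$, define

$$F_j(x)=\{z\}\cup C_j\cup(E\setminus\{x_j\})\qquad\text{and}\qquad G_j(y)=\{z\}\cup C_j\cup\{y_j\}.$$

Let $m_x$ put mass $1/L$ on each $F_j(x)$ and mass $k/L$ on $S$. Let $t_y$ put mass $1/L$ on each $G_j(y)$ and mass $k/L$ on $\{z\}$. These bba's are normal and coarse, and all their focal sets contain $z$.

If $x$ and $y$ agree in at most $k$ positions, then $t_y\sqsubseteq m_x$, by the following transfers.

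- When $x_j\ne y_j$, move the mass of $F_j(x)$ to its subset $G_j(y)$.
- When $x_j=y_j$, move the mass of $F_j(x)$ to $\{z\}$, and move mass $1/L$ from $S$ to $G_j(y)$.
- Move whatever remains on $S$ to $\{z\}$.

Let $R$ consist of the pairs $(x,y)$ for which $t_y\preceq m_x$ fails. By the transfers above, every pair in $R$ has at least $k+1$ agreements. If $R$ contained the whole diagonal, Theorem 1 would produce a configuration (5) of size at least $2^{(k-1)/2}>D$. This contradicts Theorem 3. Hence $t_y\preceq m_y$ for some $y$. Take $t=t_y$ and $m=m_y$, so that $\langle t,m\rangle=t$.

Let $\mathcal U$ be the up-set generated by $G_1(y),\dots,G_d(y)$. An inclusion $G_j(y)\subseteq F_l(y)$ would require $C_j\subseteq C_l$, and so $j=l$. This is impossible, since $y_j\notin F_j(y)$. Thus $m[\mathcal U]=k/L$, while $t[\mathcal U]=d/L$. Now (2) gives $\omega(t;t,m)\le2k/L$.

Finally, the point mass on $\{z\}$ is a common specialization of $t$ and $m$. So $c_{\min}=0$, and the same quantity bounds the fidelity. □

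**Proof of Theorem 5.** Since $\log D\ge15$, we have $64\log(2D)\le69\log D$. The upper bound follows from Theorem 4 and $\delta_N(D)\le1$.

For the lower bound, take $\mathfrak D$ and $\alpha$ from Theorem 2. Let $f(m)=(m[\mathcal V])_{\mathcal V\in\mathfrak D}$, and let $\star$ be the coordinatewise minimum on $[0,1]^{\mathfrak D}$. For a state $v$, let $P(v)$ be the set of bba's $s$ with $s[\mathcal V]\le v(\mathcal V)$ for all $\mathcal V\in\mathfrak D$. This set is compact and contains the point mass on $\varnothing$. Among its elements of least conflict, select one maximizing $\sum_AQ_s(A)$, and let $g(v)$ be its normalized version.

If $v=f(m)$, then $m\in P(v)$, and $m$ has no conflict. Every $s\in P(v)$ satisfies $Q_s\le Q_m$, because $\mathfrak D$ includes the up-sets $\{B:A\subseteq B\}$. Since a commonality function determines its bba, $g(f(m))=m$. Thus (4) defines a commutative rule of dimension at most $D$. It is absorbing because $m_1\sqsubseteq m_n$ implies $f(m_1)\le f(m_n)$.

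Let $s$ be the bba selected for the inputs $m_1,\dots,m_n$. Every common specialization lies in the corresponding set $P(v)$, so $s(\varnothing)\le c_{\min}$. Let $s'$ equal $s/\alpha$ on the nonempty sets, with the remaining mass on $\varnothing$. By Theorem 2 and (1), $s'$ is a common specialization. It has the same normalized version as $s$. By (3), the overlap of the result is at least

$$1-s'(\varnothing)=\frac{1-s(\varnothing)}\alpha\ge\frac{1-c_{\min}}\alpha.$$

It remains to note that $\alpha\le436\max\{1,W_N/\log D\}$. □

**Proof of Theorem 6.** By (7), every nonempty $A$ satisfies $\sum_{B\supseteq A}h(B)\ge\nu(A)$, with equality when $h(A)>0$.

For an up-set $\mathcal U$, let $\mathcal A$ be the family of minimal members of $\{A\in\mathcal U:h(A)>0\}$. It is an antichain, and each $A\in\mathcal A$ satisfies $\nu(A)\le Q_i(A)\le m_i[\mathcal U]$ for all $i$. Hence

$$h[\mathcal U]\le\sum_{A\in\mathcal A}\ \sum_{B\supseteq A}h(B)=\sum_{A\in\mathcal A}\nu(A)\le W_N\,m_i[\mathcal U].$$

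In particular, the total mass $Z$ of $h$ on the nonempty sets is at most $W_N$. By (1), the bba that equals $h/W_N$ on the nonempty sets is a common specialization. Its normalized version is the result of the rule, so (3) bounds the overlap from below by $Z/W_N$.

If $s$ is a common specialization of least conflict, then

$$1-c_{\min}\le\sum_{x\in S}Q_s(\{x\})\le\sum_{x\in S}\nu(\{x\})\le NZ.$$

This proves the first assertion. The second follows because Theorem 4 bounds the fidelity by $64(N+1)/W_N$ when $D=2^N$. □

**Proof of Theorem 7.** Let $\mathfrak K$ be the collection of connected proper complexes. Within the family of nonempty subsets of $S$, the proper complexes are the complements of the nontrivial up-sets. Each is a disjoint union of members of $\mathfrak K$. So for normal bba's, (1) becomes

$$s\sqsubseteq m\quad\Longleftrightarrow\quad s[\mathcal L]\ge m[\mathcal L]\ \text{ for all }\mathcal L\in\mathfrak K.\tag{12}$$

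We first construct a rule of dimension at most $\kappa_N$. Let $f(m)=(m[\mathcal L])_{\mathcal L\in\mathfrak K}$, let $\star$ be the coordinatewise maximum, and let $\mathcal F$ be the set of states so obtained. By (12), the state determines the set of normal common specializations. If this set is nonempty, return an element maximizing $\sum_A|A|\,s(A)$. For a single input $m$ this gives $m$, since every other specialization has smaller expected cardinality.

The state also determines $\mu=\min_iPl_i$. Indeed, for $\varnothing\ne A\ne S$, the nonempty subsets of $S\setminus A$ form a complex $\mathcal L\in\mathfrak K$, and $Pl_i(A)=1-m_i[\mathcal L]$. If there is no normal common specialization, return $\beta(\mu)$. In both cases the overlap is $1-c_{\min}$. The rule is commutative, and it is absorbing by (12).

For the converse, let $e_A$ be the point mass on $A$. For $\mathcal K\in\mathfrak K$, define

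$$h_{\mathcal K}=\sum(e_B-e_A),$$

where the sum runs over the pairs $\varnothing\ne A\subsetneq B\subseteq S$ that lie both in $\mathcal K$ or both outside $\mathcal K$. For $\mathcal L\in\mathfrak K$, the number $-h_{\mathcal K}[\mathcal L]$ counts those of these pairs with $A\in\mathcal L$ and $B\notin\mathcal L$.

There is no such pair when $\mathcal L=\mathcal K$. If some $A$ lies in $\mathcal L\setminus\mathcal K$, then $(A,S)$ is such a pair. If $\mathcal L\subsetneq\mathcal K$, the connectedness of $\mathcal K$ provides one. Therefore

$$h_{\mathcal K}[\mathcal K]=0,\qquad h_{\mathcal K}[\mathcal L]\le-1\ \text{ for }\mathcal L\ne\mathcal K.\tag{13}$$

Let $\bar m$ be the uniform distribution on the nonempty subsets of $S$, and choose $A_{\mathcal K}\in\mathcal K$ for each $\mathcal K$. For sufficiently small $\varepsilon>0$, all the following functions are normal bba's:

$$m_{\mathcal K}=\bar m+\varepsilon h_{\mathcal K},\qquad s_{\mathcal K}=\bar m-\varepsilon h_{\mathcal K},\qquad t_{\mathcal K}=s_{\mathcal K}+\varepsilon(e_S-e_{A_{\mathcal K}}).$$

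If $\mathcal K\ne\mathcal K'$, then every $\mathcal L\in\mathfrak K$ differs from at least one of them, and (13) gives

$$t_{\mathcal K}[\mathcal L]-m_{\mathcal K'}[\mathcal L]\ge\varepsilon\bigl(-h_{\mathcal K}[\mathcal L]-h_{\mathcal K'}[\mathcal L]-1\bigr)\ge0.$$

Thus $t_{\mathcal K}\sqsubseteq m_{\mathcal K'}$, and so $t_{\mathcal K}\preceq m_{\mathcal K'}$ for every commutative, absorbing rule.

On the other hand, $t_{\mathcal K}[\mathcal K]-m_{\mathcal K}[\mathcal K]=-\varepsilon$, so $t_{\mathcal K}$ is not a specialization of $m_{\mathcal K}$. By (12) and (13), these two bba's have the normal common specialization $s_{\mathcal K}$. A rule with fidelity one must therefore combine them into a common specialization, which cannot be $t_{\mathcal K}$. Hence $t_{\mathcal K}\preceq m_{\mathcal K}$ fails. We have found a configuration (5) of size $\kappa_N$, and Theorem 3 gives $D\ge\kappa_N$. □
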